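# Stability of Double-Pulses in Neural Networks: A Sharp Threshold for Symmetric Solutions at Weak Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear stability of double-pulses in a one-dimensional neural field. The gain function is the nonsaturating one of Guo and Chow, with slope $\alpha$. The connection function $w$ is a Mexican hat with a single inhibitory trough, at distance $x_m$. For $\alpha=0$ every double-pulse is unstable. We show that this fails for $\alpha>0$, and we find where it fails when the loop gain $\eta=\alpha\|w\|_1$ is small. A stable symmetric double-pulse requires $\alpha x_m|w(x_m)|\ge\frac12-K\eta$, where $K$ is an absolute constant. We construct smooth Mexican hats, with arbitrarily small $\eta$, which show that the constant $\frac12$ is sharp. For pulses of unequal width there is no such threshold. The examples use specially built connection functions, not the exponential wizard hat.

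## 1. Introduction

Guo and Chow [4, 5] studied standing pulses of a neural field as a model of working memory. A stable single-pulse stores one location. A stable double-pulse would let the same network store two. Here we ask when lateral inhibition permits this.

The field obeys
$$
u_t(x,t)+u(x,t)=\int_{-\infty}^{\infty}w(x-y)f[u(y,t)]\,dy, \tag{1.1}
$$
with gain function
$$
f[u]=[\alpha(u-u_T)+1]\,\Theta(u-u_T), \tag{1.2}
$$
where $\alpha\ge0$, $u_T>0$, and $\Theta$ is the Heaviside function.

We call $w$ a *Mexican hat* if it is even, continuous and integrable, $w(0)>0$, and for some $x_m>0$ it is strictly decreasing on $[0,x_m]$ and strictly increasing on $[x_m,\infty)$. It then has one zero and one trough on the positive axis. This is the class of [4, §2], with the unique minimum required there understood as a unique local minimum. It contains the wizard hat $Ae^{-a|x|}-e^{-|x|}$ with $A,a>1$.

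Amari [1] settled the stability of single-pulses for $\alpha=0$. For the same gain, Laing and Troy [8] found only unstable double-pulses under lateral inhibition, although oscillating connection functions support stable ones [8, 9]. Murdock, Botelho and Jamison [10] also obtained stable double-pulses with $\alpha=0$ for a class of connection functions. By Proposition 3.1 below, no such example can have a single trough. Multiple pulses have been studied for smooth sigmoidal gains [2, 3], and multi-bump attractors have been announced for a gain with two thresholds [12].

Guo and Chow [5, §6] derived the double-pulse eigenvalue equation for every $\alpha$. They evaluated it only for the wizard hat with $\alpha=0$, and found instability in each case they tested. We know of no earlier example of a stable double-pulse for the gain (1.2) and a Mexican hat in the above sense.

Our results involve two dimensionless numbers,
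$$
\eta=\alpha\|w\|_{L^1},\qquad \sigma=\alpha\,x_m|w(x_m)| .
$$
The first is the total loop gain. The second measures the depth of the trough.

We prove that a stable symmetric double-pulse requires $\sigma\ge\frac12-K\eta$. If $\eta$ and $\eta\sigma$ are small, the centers of its two pulses must also be about $2x_m$ apart (Theorem 4.1). We then construct stable symmetric double-pulses with $\eta$ arbitrarily small and $\sigma$ arbitrarily close to $\frac12$ (Theorem 5.1). Finally, we show that symmetry is essential to the bound. For each $n\ge1$ there are networks, with both $\eta$ and $\sigma$ arbitrarily small, that have $2^n$ stable standing solutions, including double-pulses of unequal widths (Theorem 6.1). As in [5], stability always means linear stability.

## 2. Eigenvalue equation and its reduction to the edges

An *$N$-pulse* is a continuous solution of $u=w*f[u]$ with edges $p_1<\dots<p_{2N}$ such that $u>u_T$ on
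$$\Omega=(p_1,p_2)\cup\dots\cup(p_{2N-1},p_{2N}),$$
$u<u_T$ outside $\overline\Omega$, and $u'(p_i)\neq0$ for all $i$. Put $s_i=(-1)^{i+1}$.

Since $w$ has bounded variation, $u$ is Lipschitz. The distributional derivative of $f[u]$ is $\sum_js_j\delta_{p_j}+\alpha u'1_\Omega$. Hence $u$ is $C^1$ and
$$
u'(x)=\sum_js_jw(x-p_j)+\alpha\int_\Omega w(x-y)u'(y)\,dy. \tag{2.1}
$$

With $c_i=s_iu'(p_i)>0$, the eigenvalue equation of [5] reads
$$
(1+\lambda)v(x)=\sum_jw(x-p_j)\frac{v(p_j)}{c_j}+\alpha\int_\Omega w(x-y)v(y)\,dy. \tag{2.2}
$$
The right side is a compact self-adjoint operator $\mathcal L$ on $L^2(\mu)$, where $\mu=\alpha1_\Omega\,dy+\sum_j\delta_{p_j}/c_j$. So the eigenvalues $\lambda$ are real and can accumulate only at $-1$. By (2.1), $u'$ is an eigenfunction with $\lambda=0$. The pulse is *stable* if this eigenvalue is simple and all others are negative. It is *unstable* if some eigenvalue is positive.

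For $\eta<1$, define the effective connection
$$
G(x,y)=w(x-y)+\sum_{n\ge1}\alpha^n\int_{\Omega^n}w(x-z_1)w(z_1-z_2)\cdots w(z_n-y)\,dz. \tag{2.3}
$$
The $n$th term is bounded by $\|w\|_\infty\eta^n$. Thus $G$ is continuous and symmetric, and
$$
G(x,y)=w(x-y)+\alpha\int_\Omega w(x-z)G(z,y)\,dz. \tag{2.4}
$$
Iterating (2.1) gives
$$
u'(x)=\sum_js_jG(x,p_j). \tag{2.5}
$$

Write $G_{ij}=G(p_i,p_j)$. For a vector $\Delta\in\mathbb R^{2N}$ of edge displacements, set
$$
Q(\Delta)=-\sum_{i<j}s_is_jG_{ij}(\Delta_i-\Delta_j)^2. \tag{2.6}
$$

**Lemma 2.1.** *Let $\eta<1$. A pulse is unstable if and only if $Q$ takes a positive value. It is stable if and only if $Q(\Delta)<0$ for every nonconstant $\Delta$.*

For $\alpha=0$ this is the edge analysis of Amari [1] and Pinto and Ermentrout [11]. The general case is a standard Schur complement calculation, given in the Appendix.

## 3. The Amari case ($\alpha=0$)

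We include this elementary case for comparison and make no claim of novelty for it. The proof is the classical sign-change argument for log-concave functions [6].

**Proposition 3.1.** *If $\alpha=0$ and $w$ is a Mexican hat, every double-pulse is unstable.*

*Proof.* Let the widths be $L_1,L_2$ and the gap be $g=p_3-p_2$. Let $C=1_{(0,L_1)}*1_{(0,L_2)}$, which is a trapezoid. Integration by parts gives
$$
0=u(p_3)-u(p_4)=-\int C(y)\,dw(g+y),\qquad Q(0,0,1,1)=-\int C'(y)\,dw(g+y).
$$
The measure $dw(g+y)$ is negative to the left of $y_m=x_m-g$ and positive to the right. The first identity therefore puts $y_m$ in $(0,L_1+L_2)$.

On that interval $C'/C$ is nonincreasing and nonconstant. Choose $\kappa$ between its one-sided limits at $y_m$. Then
$$Q(0,0,1,1)=-\int(C'-\kappa C)\,dw(g+y)>0. \qquad\square$$

## 4. A necessary condition for stability of symmetric double-pulses

A double-pulse is *symmetric* if $u$ is even. Its edges are then $-x_2,-x_1,x_1,x_2$. We write
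$$
g=2x_1,\qquad L=x_2-x_1,\qquad d=L+g
$$
for the gap, the width of each pulse, and the distance between their centers.

**Theorem 4.1.** *There is an absolute constant $K$ with the following property. Let $w$ be a Mexican hat, let $\alpha\geq0$, and suppose $K\eta\le1$. If a symmetric double-pulse has no positive eigenvalue, then $g<x_m$ and*
$$
\Big(1-\frac g{x_m}\Big)\sigma\ \ge\ \frac12-K\eta. \tag{4.1}
$$
*If also $K\eta\sigma\le1$, then*
$$
|d-2x_m|\le K\eta\,x_m. \tag{4.2}
$$

In particular, whatever the threshold $u_T$, all symmetric double-pulses are unstable when
$$\alpha\big(x_m|w(x_m)|+K\|w\|_1\big)<\tfrac12 .$$

In this section $\eta\le\frac14$, and all constants implied by $O(\cdot)$ are absolute.

### 4.1. The separation mode

We test $Q$ on the displacement that moves the right pulse and fixes the left one:
$$
Q_*=Q(0,0,1,1)=G_{23}+G_{14}-G_{13}-G_{24}.
$$
Define
$$
F_\pm(x)=G(x,x_1)-G(x,x_2)\pm\big[G(x,-x_1)-G(x,-x_2)\big].
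$$
Since $G(-x,-y)=G(x,y)$, the function $F_+$ is even and $F_-$ is odd. By (2.5), $F_-=u'$.

For $0<t<L$, put
$$
r(t)=f[u(x_1+t)],\qquad \rho_\pm(t)=\alpha F_\pm(x_1+t),
$$
and extend these functions by zero. Introduce the measures
$$\nu_0=\delta_0-\delta_L,\qquad \nu_\pm=\nu_0+\rho_\pm\,dt .$$
Then $\nu_-$ is the distributional derivative of $r$.

Let $A_\pm$ be the integral operator on $[0,L]$ with the symmetric kernel $w(t-\tau)\pm w(t+\tau+g)$. Folding (2.4) onto the right pulse gives
$$
F_\pm(x_1+t)=(A_\pm\nu_\pm)(t),\qquad\text{so}\qquad \rho_\pm=\sum_{n\ge1}(\alpha A_\pm)^n\nu_0. \tag{4.3}
$$
Finally, set
$$
B=\nu_+*r,\qquad C=r*r .
$$
Both are supported in $[0,2L]$, and $C>0$ on $(0,2L)$.

**Lemma 4.2.** *We have*
$$
\int_0^{2L}C(y)\,dw(g+y)=0,\qquad Q_*=-\int_0^{2L}B(y)\,dw(g+y).
$$

*Proof.* Since $u(x_1)=u(x_2)$, we have $\int_{x_1}^{x_2}f[u]u'\,dx=0$. By (4.3) this says
$$
\iint\big[w(t-\tau)-w(t+\tau+g)\big]\,r(t)\,dt\,d\nu_-(\tau)=0.
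$$
The term containing $w(t-\tau)$ is the derivative at $z=0$ of the even $C^1$ function
$$z\mapsto\iint w(t-\tau+z)r(t)r(\tau)\,dt\,d\tau ,$$
so it vanishes. Hence $\int w(g+y)C'(y)\,dy=0$. Integration by parts gives the first identity.

For the second, regard $F_\pm$ as functions of $t$, and let $\langle\cdot,\cdot\rangle$ denote the pairing of a measure with a function. From the definitions, $2Q_*=\langle\nu_0,F_+-F_-\rangle$. Also $\int\rho_-F_+=\int\rho_+F_-$. Therefore
$$
2Q_*=\langle\nu_-,A_+\nu_+\rangle-\langle\nu_+,A_-\nu_-\rangle
=2\iint w(t+\tau+g)\,d\nu_+(t)\,d\nu_-(\tau).
$$
The measure $\nu_+*\nu_-$ is the derivative of $B$, so another integration by parts finishes the proof. $\square$

As in Section 3, instability will follow if $B/C$ crosses a suitable level only once. Let
$$
T(y)=\min(y,2L-y),\qquad k^\pm=\max(\pm\alpha w,0),\qquad h=\max k^-=\sigma/x_m .
$$

**Lemma 4.3.** *On each of $(0,L)$ and $(L,2L)$, the functions $B$ and $C$ are continuously differentiable, and*
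$$
B=T'+O(\eta),\qquad C'=T'+O(\eta),\qquad C=T\,(1+O(\eta)), \tag{4.4}
$$
$$
B'(y)\le2k^-(L-y)+O(\eta h)+O\big(\eta/T(y)\big). \tag{4.5}
$$

The proof is in the Appendix. The one-sided bound (4.5) does not involve the height $w(0)$ of the excitatory peak, which may be arbitrarily large.

### 4.2. Proof of Theorem 4.1

By taking $K$ large, we may assume that $\eta$ is below any given absolute constant. Lemma 2.1 gives $Q_*\le0$.

The first identity of Lemma 4.2 shows that $w$ is not monotone on $[g,g+2L]$. Thus
$$
0<y_m:=x_m-g<2L .
$$
Let $R=B/C$. For every constant $\kappa$, Lemma 4.2 gives
$$
Q_*=-\int_0^{2L}(R-\kappa)\,C\,dw(g+y).
$$
Consequently no $\kappa$ can satisfy
$$
\operatorname{sign}(R(y)-\kappa)=\operatorname{sign}(y_m-y)\quad\text{for all }y\in(0,2L)\setminus\{L,y_m\}, \tag{4.6}
$$
since that would make $Q_*$ positive.

By (4.4),
$$
R=\frac{T'}{T}\,(1+O(\eta)). \tag{4.7}
$$
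So $R>0$ on $(0,L)$ and $R<0$ on $(L,2L)$. If $y_m=L$, then (4.6) holds with $\kappa=0$. Hence $y_m\ne L$.

Take $\kappa=R(y_m)$. The sign in (4.6) is correct on the half of $(0,2L)$ that does not contain $y_m$. On the half that contains $y_m$, the function $T'/T$ is strictly decreasing and $|T(y)-T(y_m)|=|y-y_m|$. By (4.7), there is an absolute constant $K_1$ such that the sign is also correct there whenever $|y-y_m|>K_1\eta T(y_m)$.

The sign condition must therefore fail at some $y\ne y_m$ in the same half, within distance $K_1\eta T(y_m)$ of $y_m$. The mean value theorem gives a point $y_*$ with
$$
|y_*-y_m|\le K_1\eta\,y_m,\qquad R'(y_*)\ge0.
$$
At $y_*$, Lemma 4.3 yields
$$
0\le B'C-BC'\le 2T\,k^-(L-y_*)-1+O\big(\eta(1+hT)\big).
$$
Put $\sigma'=hy_m=(1-g/x_m)\sigma$. Since $T(y_*)\le(1+K_1\eta)y_m$, we obtain
$$
2(1+K_1\eta)\sigma'\ \ge\ 2T(y_*)\,k^-(L-y_*)\ \ge\ 1-O\big(\eta(1+\sigma')\big). \tag{4.8}
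$$
Either $\sigma'\ge\frac12$, or (4.8) gives $\sigma'\ge\frac12-O(\eta)$. This proves (4.1).

Now suppose also that $K\eta\sigma\le1$. For large $K$, the right side of (4.8) is at least $\frac12$, and $T(y_*)\le2x_m$. Hence $k^-(z)\ge1/(8x_m)$ at $z=|L-y_*|$.

The function $k^-$ is nondecreasing on $[0,x_m]$ and nonincreasing afterwards. So the same lower bound holds everywhere between $z$ and $x_m$. Since $\int k^-\le\eta$, it follows that $|z-x_m|\le8\eta x_m$. Therefore
$$
\big|\,|L-y_m|-x_m\big|\le(8+K_1)\eta\,x_m\le x_m/2 .
$$
Because $y_m<2L$, we have $y_m-L<y_m/2<x_m/2$. Thus $|L-y_m|=L-y_m=d-x_m$, and (4.2) follows. $\square$

## 5. Stable symmetric double-pulses

The bound (4.1) is asymptotically sharp for every ratio $g/x_m$ in $(0,1)$.

**Theorem 5.1.** *Let $\alpha>0$ and $0<g<1$, and let $S$ satisfy $(1-g)S>\frac12$. For every sufficiently small $\varepsilon>0$ there are a threshold $u_T>0$ and a $C^\infty$ Mexican hat with*
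$$
x_m=1,\qquad \eta=O(\varepsilon),\qquad \sigma=S+O(\varepsilon),
$$
*for which (1.1) has a stable symmetric double-pulse with gap $g$ and $d=2$. The implied constants depend only on $g$ and $S$.*

Multiplying $u$, $u_T$ and $w$ by $\alpha$ changes the slope to $1$ and preserves $\eta$, $\sigma$ and the eigenvalues. We therefore take $\alpha=1$ in this section and the next.

### 5.1. Pulses with prescribed edges

Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,\frac12]$, vanishes on $[2,\infty)$, and has $\int_0^\infty\chi=1$. The excitatory part of our connection functions will be
$$
e(x)=\frac M\xi\,\chi\Big(\frac x\xi\Big).
$$
For a finite union of intervals $\Omega$ and $\|w\|_1<1$, let $U$ be the bounded solution on $\mathbb R$ of
$$
U=1+w*(1_\Omega U). \tag{5.1}
$$
It is given by a uniformly convergent Neumann series.

**Lemma 5.2.** *Let $w=\varepsilon(e+b)$ be a Mexican hat, where $\|b\|_1\le M/6$ and $\varepsilon M$ is sufficiently small. Let the endpoints $p_i$ of $\Omega$ be at least $4\xi$ apart. Suppose that*

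*(a) $U$ takes the same value $U_T$ at every $p_i$;*

*(b) $s_i\sum_js_jG(x,p_j)>0$ whenever $|x-p_i|\le\xi/2$.*

*Then $u=(U-1)/U_T$ is a pulse with active set $\Omega$ and threshold $u_T=1-1/U_T>0$.*

*Proof.* Uniformly on $\mathbb R$,
$$
|U-1-\varepsilon\,e*1_\Omega|\le\varepsilon M/6+O(\varepsilon^2M^2).
$$
At each edge $e*1_\Omega=M$, so $U_T>1$.

At points at least $\xi/2$ from every edge, $e*1_\Omega\ge3M/2$ inside $\Omega$ and $e*1_\Omega\le M/2$ outside. Since $M/2>2\cdot M/6$, the difference $U-U_T$ is positive at those points inside $\Omega$ and negative at those outside.

By (a), the calculation leading to (2.5) gives $U'=U_T\sum_js_jG(\cdot,p_j)$. So (b) gives the correct sign of $U-U_T$ near the edges, and also $U'(p_i)\ne0$.

Finally, $u-u_T=U/U_T-1$. Hence $f[u]=1_\Omega U/U_T$, and (5.1) gives $w*f[u]=u$. $\square$

### 5.2. The connection function

Put $\beta_0=1/(1-g)$, so that $\beta_0<2S$. Choose a smooth, even, compactly supported $\zeta$, nonincreasing on $[0,\infty)$, with
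$$
\zeta(0)=S,\qquad\int\zeta=1,\qquad P:=\int\zeta^2>\beta_0/2 .
$$
Such a function is obtained by smoothing $S$ times the indicator of an interval of length $1/S$. Next choose $H>0$ so large that
$$
\beta_0\Big(\frac2P+\frac1H\Big)<4. \tag{5.2}
$$

Let $\Lambda$ and $\Lambda_\varepsilon$ be smooth even cutoffs, nonincreasing on $[0,\infty)$. The function $\Lambda$ equals $1$ on $[0,5]$ and vanishes on $[6,\infty)$. The function $\Lambda_\varepsilon$ equals $1$ on $[0,1-\varepsilon]$ and vanishes on $[1,\infty)$. Let $w_0(x)=-x^2\exp(-x^2)$. For $\beta\in[0,2\beta_0]$, define
$$
w(x)=\varepsilon\big[e(x)+\beta\Lambda_\varepsilon(x)-H\Lambda(x)\big]-\zeta\Big(\frac{|x|-1}{\varepsilon}\Big)+\varepsilon^3w_0(x). \tag{5.3}
$$

Write $w=\varepsilon(e+b)$. The norm $\|b\|_1$ is bounded independently of $\varepsilon\le1$, $\beta$, $M$ and $\xi$. Fix $M$ to be at least six times this bound. Then fix $\xi\le\min(g/4,1-g)$ so small that
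$$
M/\xi>4\big[2\beta_0+H+1+6M(S+1)\big]. \tag{5.4}
$$
From now on $\varepsilon$ is small in terms of all these choices.

Every term of (5.3) is nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$, and the last term is strictly so. Also $w(0)>0$ by (5.4). Thus $w$ is a smooth Mexican hat with $x_m=1$, $\eta\le3M\varepsilon$ and $\sigma=S+O(\varepsilon)$.

### 5.3. Existence

Take the edges
$$
(p_1,p_2,p_3,p_4)=\Big(-2+\frac g2,\,-\frac g2,\ \frac g2,\ 2-\frac g2\Big).
$$
The distances between distinct edges are $g$, $2-g$, $2$ and $4-g$. The function $U$ is even, and $U=1+w*1_\Omega+O(\varepsilon^2)$.

We compare $w*1_\Omega$ at $p_3$ and $p_4$. The terms $e$ and $\Lambda$ contribute equally at these points. The part of $\Omega$ within distance $1$ of the edge has length $2-g$ for $p_3$ and length $1$ for $p_4$. Both points $p_3\pm1$ lie in $\Omega$, whereas $p_4-1\in\Omega$ and $p_4+1\notin\overline\Omega$. Hence, uniformly in $\beta$,
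$$
U(p_3)-U(p_4)=\varepsilon\big[\beta(1-g)-1\big]+O(\varepsilon^2).
$$
The left side is continuous in $\beta$, so it vanishes for some $\beta=\beta_0+O(\varepsilon)$. We fix this $\beta$. Condition (a) of Lemma 5.2 now holds.

For (b), let $|x-p_i|\le\xi/2$. Then $e(x-p_i)=M/\xi$, and $e(x-p_j)=0$ for $j\ne i$. Every $|x-p_j|$ differs from $1$ by at least $(1-g)/2$. So the $\zeta$ term vanishes at $x-p_j$, and $|b(x-p_j)|\le2\beta_0+H+1$. By (2.3),
$$
|G(x,y)-w(x-y)|\le\|w\|_\infty\frac{\eta}{1-\eta}\le6M(S+1)\varepsilon .
$$
Condition (b) now follows from (5.4). Lemma 5.2 gives a symmetric double-pulse with gap $g$ and $d=2$.

### 5.4. Stability

The terms with $n\ge2$ in (2.3) sum to $O(\varepsilon^2)$. Apart from its $\zeta$ term, $w$ is uniformly $O(\varepsilon)$. Every term of $w$ has $L^1$ norm $O(\varepsilon)$. Therefore
$$
G_{ij}=w(p_i-p_j)+\int_\Omega\zeta\Big(\frac{|p_i-y|-1}\varepsilon\Big)\zeta\Big(\frac{|p_j-y|-1}\varepsilon\Big)dy+O(\varepsilon^2).
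$$
For $i<j$ the integral vanishes unless $p_j-p_i=2$. This happens for the pairs $(1,3)$ and $(2,4)$. Their midpoints $\mp(1-g/2)$ lie in $\Omega$, so for these pairs the integral equals $\varepsilon P$. As $\varepsilon\to0$, we find
$$
\frac{G_{12}}\varepsilon,\ \frac{G_{34}}\varepsilon,\ \frac{G_{14}}\varepsilon\to-H,\qquad
\frac{G_{23}}\varepsilon\to\beta_0-H,\qquad
\frac{G_{13}}\varepsilon,\ \frac{G_{24}}\varepsilon\to P-H .
$$

Modulo constant vectors, use the coordinates
$$
X=\Delta_3-\Delta_1,\qquad Y=\Delta_4-\Delta_2,\qquad V=\Delta_1-\Delta_2+\Delta_3-\Delta_4 .
$$
Then $\Delta_3-\Delta_2=\frac12(X+Y+V)$. Since $\sum s_i=0$, the common value $-H$ contributes $-HV^2$ to (2.6). Thus $Q/\varepsilon$ converges to
$$
\frac{\beta_0}4(X+Y+V)^2-\big(PX^2+PY^2+HV^2\big). \tag{5.5}
$$
By the Cauchy–Schwarz inequality,
$$
(X+Y+V)^2\le\Big(\frac2P+\frac1H\Big)\big(PX^2+PY^2+HV^2\big).
$$
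So (5.2) makes (5.5) negative definite. The same then holds for $Q$, modulo constants, when $\varepsilon$ is small. Lemma 2.1 shows that the double-pulse is stable, which proves Theorem 5.1. $\square$

## 6. Pulses of unequal widths and their stability

Without symmetry there is no positive lower bound on $\sigma+\eta$.

**Theorem 6.1.** *Let $\alpha>0$ and $n\ge1$. For every sufficiently small $\varepsilon>0$ there are a threshold $u_T>0$ and a $C^\infty$ Mexican hat with $x_m=1$ and $\eta+\sigma=O(\varepsilon)$ for which (1.1) has $2^n$ stable pulses, no two of which are translates. For $1\le N\le n+1$, exactly $\binom n{N-1}$ of these are $N$-pulses. The implied constant depends only on $n$.*

Each of these solutions consists of one wide pulse, with any further pulses narrow and close to its right edge. We arrange for $G$ to oscillate although $w$ does not. The stabilizing effect of oscillating connections [9] then applies.

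### 6.1. The connection function

Let $\psi\ge0$ be smooth, supported in $[0.9,1.1]$, symmetric about $1$, and nondecreasing to the left of $1$, with $\int\psi=1$. Put
$$
\Psi(x)=\int\psi(y)\psi(y+x)\,dy .
$$
This function is smooth, even and supported in $[-0.2,0.2]$. It satisfies $0\le\Psi\le\Psi(0)$ and $(\psi*\psi)(x)=\Psi(x-2)$. Choose $a\in(2,2.2)$ with $\gamma:=-\frac12\Psi'(a-2)>0$. Then $0<\Psi(a-2)<\Psi(0)$.

Let $\ell>0$ be small, with $\ell_n:=(2n+1)\pi\ell\le0.01$. On the interval $|x-a|\le\ell_n$ define
$$
\omega(x)=-\Psi(x-2)-\gamma\ell\cos\frac{x-a}\ell .
$$
For small $\ell$, this function has positive derivative and takes values in $(-\Psi(0),0)$. We can therefore extend it to a smooth, even, compactly supported function that equals $-\Psi(0)$ on $[0,1]$ and is nondecreasing on $[1,\infty)$.

Take $M=18$ and $\xi=\ell/4$ in the definition of $e$, and set
$$
\varphi(x)=e(x)-\psi(|x|),\qquad w=\varepsilon\varphi+\varepsilon^2\omega+\varepsilon^3w_0 .
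$$
As in Section 5.2, $w$ is a smooth Mexican hat with $x_m=1$ when $\varepsilon$ is small. It has the form $\varepsilon(e+b)$ with $\|b\|_1\le3=M/6$.

We will fix $\ell$ first and then let $\varepsilon\to0$, so that $\eta+\sigma$ is of order $\varepsilon$. In the rest of the proof, constants in $O(\cdot)$ depend only on $n$, $\psi$ and $a$. Constants in $O_\ell(\cdot)$ may also depend on $\ell$.

The edges will interact through
$$\tilde w(x)=\omega(x)+\Psi(x)+\Psi(|x|-2).$$
By construction,
$$
\tilde w(x)=O(\ell^2)\quad(|x|\le2\ell_n),\qquad
\tilde w(a+x)=-\gamma\ell\cos\frac x\ell\quad(|x|\le\ell_n). \tag{6.1}
$$

### 6.2. Existence

Choose a subset $\{i_1<\dots<i_{N-1}\}$ of $\{1,\dots,n\}$, and put
$$
(m_2,m_3,\dots,m_{2N})=(0,\ 2i_1-1,\ 2i_1,\ \dots,\ 2i_{N-1}-1,\ 2i_{N-1}).
$$
Then $m_j\equiv j\pmod2$. Fix $p_1=-a$, and let the other edges range over the box
$$
|p_j-m_j\pi\ell|\le\pi\ell/4,\qquad 2\le j\le2N. \tag{6.2}
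$$
All estimates below are uniform on this box.

The edges are more than $4\xi$ apart. The interval $Z=[-1.4,-0.8]$ lies in $\Omega$, at distance at least $0.6$ from every edge. If $x$ is within $2\xi$ of an edge, then one of the two intervals $x\pm[0.9,1.1]$ lies in $Z$ and the other misses $\Omega$.

Let $p=p_j$ with $j\ge2$. The preceding facts give $(\varphi*1_\Omega)(p)=M-1$. We expand the second-order term
$$\int_\Omega\varphi(p-y)(\varphi*1_\Omega)(y)\,dy$$
according to the two parts of each factor $\varphi$.

- The $(e,e)$ part is $\int_0^\infty e(t)\big(M+\int_0^te\big)dt=\frac32M^2$.
- The $(e,\psi)$ part is $-M$.
- The $(\psi,e)$ part is $-2M$, because $e*1_\Omega=2M$ on $Z$.
- The $(\psi,\psi)$ part is
$$
\int_\Omega\int_{\mathbb R}\psi(p-y)\big[\psi(z-y)+\psi(y-z)\big]\,dy\,dz=\int_\Omega\big[\Psi(p-z)+\Psi(|p-z|-2)\big]dz .
$$

The Neumann series for (5.1) therefore gives
$$
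U(p)=1+\varepsilon(M-1)+\varepsilon^2\Big[\tfrac32M^2-3M+(\tilde w*1_\Omega)(p)\Big]+O_\ell(\varepsilon^3).
$$
The sets $\Omega$ and $(-a,p)$ differ only within distance $2\ell_n$ of $p$. By (6.1),
$$
(\tilde w*1_\Omega)(p)=\int_0^{a+p}\tilde w+O(\ell^3)=\int_0^a\tilde w-\gamma\ell^2\sin\frac p\ell+O(\ell^3).
$$
Define
$$
U_T=1+\varepsilon(M-1)+\varepsilon^2\Big[\tfrac32M^2-3M+\int_0^a\tilde w\Big].
$$
This number does not depend on the chosen subset, and
$$
\frac{U(p_j)-U_T}{\varepsilon^2}=-\gamma\ell^2\sin\frac{p_j}\ell+O(\ell^3)+O_\ell(\varepsilon),\qquad j\ge2. \tag{6.3}
$$

The Poincaré–Miranda theorem [7] states that a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $j$, its $j$th component is positive on one of the two faces normal to the $j$th axis and negative on the other. On the two corresponding faces of (6.2), $\sin(p_j/\ell)$ takes the opposite values $\pm1/\sqrt2$. For small $\ell$ and then small $\varepsilon$, the theorem applies to (6.3). It gives edges with $U(p_j)=U_T$ for every $j\ge2$.

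The condition at $p_1$ follows from the others. Since $w'$ is odd,
$$
-\frac12\sum_is_iU(p_i)^2=\int_\Omega UU'=\int_\Omega\int_\Omega U(x)w'(x-y)U(y)\,dy\,dx=0 .
$$
Thus $U(p_1)^2=U_T^2$. Both numbers are close to $1$, so $U(p_1)=U_T$.

For $|x-p_i|\le\xi/2$, we have $\varphi(x-p_i)=M/\xi$ and $\varphi(x-p_j)=0$ for $j\neq i$. Hence
$$
s_i\sum_js_jG(x,p_j)=\varepsilon M/\xi+O_\ell(\varepsilon^2)>0 .
$$
Lemma 5.2 now gives an $N$-pulse for each subset, all with the same threshold $1-1/U_T$. These pulses have the same left edge and different active sets, so no two are translates.

### 6.3. Stability

For $i\ne j$ we have $\varphi(p_i-p_j)=0$, and so
$$
G_{ij}=\varepsilon^2\Big[\omega(p_i-p_j)+\int_\Omega\varphi(p_i-y)\varphi(y-p_j)\,dy\Big]+O_\ell(\varepsilon^3).
$$
Only the $(\psi,\psi)$ part contributes to the integral. It equals $\Psi(p_i-p_j)$ if $i,j\ge2$, and $\Psi(p_j-p_1-2)$ if $i=1$. In both cases
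$$
G_{ij}=\varepsilon^2\tilde w(p_i-p_j)+O_\ell(\varepsilon^3).
$$

By (6.1), (6.2) and the parity of $m_j$,
$$
s_1s_j\tilde w(p_j-p_1)\ge\frac{\gamma\ell}{\sqrt2}\quad(j\ge2),\qquad \tilde w(p_i-p_j)=O(\ell^2)\quad(i,j\ge2).
$$
Using $(\Delta_i-\Delta_j)^2\le2(\Delta_i-\Delta_1)^2+2(\Delta_j-\Delta_1)^2$ in (2.6), we obtain
$$
\frac{Q(\Delta)}{\varepsilon^2}\le-\Big[\frac{\gamma\ell}{\sqrt2}-O(\ell^2)-O_\ell(\varepsilon)\Big]\sum_{j\ge2}(\Delta_j-\Delta_1)^2 .
$$
The bracket is positive for small $\ell$ and then small $\varepsilon$. By Lemma 2.1 all $2^n$ pulses are stable, which proves Theorem 6.1. $\square$

## 7. Discussion

The instability of double-pulses reported in [5] holds for every single-trough Mexican hat when $\alpha=0$. It does not extend to this whole class at any positive slope. For symmetric double-pulses, let $\sigma_c(\eta_0)$ be the infimum of $\sigma$ over all networks with $\eta\le\eta_0$ that have a stable one. Theorems 4.1 and 5.1 give
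$$
\tfrac12-K\eta_0\le\sigma_c(\eta_0)\le\tfrac12\qquad(\eta_0>0).
$$

The stabilizing mechanism is disinhibition. An edge that advances inhibits the active neurons a distance $x_m$ away. If $\alpha>0$, these neurons fire less, which releases the neurons a further $x_m$ away. The effective connection $G$ therefore has a peak at distance $2x_m$, which can lock the corresponding edges of two pulses together. With a Heaviside gain the intermediate neurons do not respond. Estimate (4.2) shows that, when $\eta$ and $\eta\sigma$ are small, every stable symmetric double-pulse has approximately this spacing.

We have not computed $K$, and the lower bound gives no information when $\eta$ is of order one. Our examples do not decide the stability of wizard hat double-pulses at large gain. The trough in Theorem 5.1 is narrow, as it must be when $\sigma$ is near $\frac12$ and $\eta$ is small. In Theorem 6.1 the leading-order shape of the trough is fixed, but the stabilizing edge couplings are only of order $\varepsilon^2$. It would be interesting to know whether a standard connection function, such as a difference of Gaussians, supports stable double-pulses at moderate gain.

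## 8. Appendix: Proofs of Lemmas 2.1 and 4.3

**Proof of Lemma 2.1.** Suppose first that $\alpha>0$. Let $W$ be the operator with kernel $w(x-y)$ on $L^2(\Omega)$. Since $\|\alpha W\|\le\eta<1$, the operator $D=\alpha^{-1}-W$ is positive definite, and $D^{-1}=\sum_{n\ge0}\alpha^{n+1}W^n$.

Describe $v\in L^2(\mu)$ by the independent variables $\phi=\alpha v|_\Omega$ and $\Delta_i=s_iv(p_i)/c_i$. Put $F=\sum_is_i\Delta_iw(\cdot-p_i)$. Then
$$
\langle(\mathcal L-1)v,v\rangle_\mu=\sum_{i,j}s_is_jw(p_i-p_j)\Delta_i\Delta_j-\sum_ic_i\Delta_i^2+2\langle\phi,F\rangle-\langle D\phi,\phi\rangle .
$$
Completing the square and using (2.3), this becomes
$$
\sum_{i,j}s_is_jG_{ij}\Delta_i\Delta_j-\sum_ic_i\Delta_i^2-\big\langle D(\phi-D^{-1}F),\,\phi-D^{-1}F\big\rangle .
$$
By (2.5), $c_i=\sum_js_is_jG_{ij}$, so the first two sums combine to give $Q(\Delta)$.

Thus, after an invertible change of variables, the quadratic form of $\mathcal L-1$ is the direct sum of $Q$ and a negative definite form. For $\alpha=0$ it is just $Q$. It takes a positive value exactly when $Q$ does. It is nonpositive with a one-dimensional kernel exactly when $Q$ is. Since $\mathcal L$ is compact and self-adjoint, and $Q$ vanishes on constant vectors, the lemma follows. $\square$

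**Proof of Lemma 4.3.** Write $\alpha A_\pm=E_\pm-I_\pm$, where $E_\pm$ and $I_\pm$ have the kernels
$$
k^+(t-\tau)\pm k^+(t+\tau+g)\qquad\text{and}\qquad k^-(t-\tau)\pm k^-(t+\tau+g).
$$
For fixed $\tau\in[0,L]$, the arguments $t-\tau$ and $-(t+\tau+g)$ range over disjoint intervals. So the absolute value of each kernel has integral at most $\eta$ in either variable. These operators therefore have norm at most $\eta$ on $L^\infty$, and also as maps from measures to $L^1$.

The kernel of $I_\pm$ is bounded by $2h$. Since $k^+$ is even and nonincreasing on $[0,\infty)$, and $t+\tau+g>|t-\tau|$, we also have
$$
0\le E_\pm(t,\tau)\le2k^+(t-\tau). \tag{8.1}
$$

Expand the series (4.3) into products of $E_\pm$ and $I_\pm$, and separate the products containing only $E_\pm$:
$$
\rho_\pm=\rho^0_\pm-\rho^L_\pm+z_\pm,\qquad
\rho_\pm^0=\sum_{n\ge1}E_\pm^n\delta_0,\qquad\rho^L_\pm=\sum_{n\ge1}E_\pm^n\delta_L .
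$$
There are $2^n$ products of length $n$. Applied to $\nu_0$, each has $L^1$ norm at most $2\eta^n$. Each product containing a factor $I_\pm$ also has supremum at most $4h\eta^{n-1}$. Hence $\rho^0_\pm$, $\rho^L_\pm$ and $z_\pm$ have $L^1$ norm $O(\eta)$, and uniformly on $(0,L)$,
$$
z_\pm=-I_\pm\nu_0+O(\eta h)=O(h).
$$
The terms involving $g$ cancel in $I_++I_-$. Therefore
$$
z_+(t)+z_-(t)=2k^-(L-t)-2k^-(t)+O(\eta h). \tag{8.2}
$$

It follows that $r(t)=1+\int_0^t\rho_-=1+O(\eta)$ on $(0,L)$, and so $C=T(1+O(\eta))$. Moreover,
$$
(\nu_\pm*r)(y)=r(y)-r(y-L)+(\rho_\pm*r)(y)=T'(y)+O(\eta).
$$
The two choices of sign give $B$ and $C'$. This proves (4.4).

Let $\Gamma=\sum_{n\ge1}(2k^+)^{*n}$, with convolutions taken on $\mathbb R$. Convolution preserves the class of nonnegative even functions that are nonincreasing on $[0,\infty)$, because each such function is a mixture of indicators of centered intervals. So $\Gamma$ and $\Gamma*\Gamma$ belong to this class. Their integrals are $O(\eta)$, and hence
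$$
\Gamma(t)+(\Gamma*\Gamma)(t)=O(\eta/t),\qquad t>0. \tag{8.3}
$$
By (8.1),
$$
0\le\rho^0_\pm(t)\le\Gamma(t),\qquad0\le\rho^L_\pm(t)\le\Gamma(L-t). \tag{8.4}
$$

The derivative of $B$ is $\nu_+*\nu_-$. Away from $0$, $L$ and $2L$ it has the continuous density
$$
B'(y)=(\rho_++\rho_-)(y)-(\rho_++\rho_-)(y-L)+(\rho_+*\rho_-)(y). \tag{8.5}
$$
The function $C$ is $C^1$ on the same set, since $C'=\nu_-*r$ is continuous there.

For $0<y<L$, the second term of (8.5) vanishes. By (8.2) and (8.4), the first is at most
$$2\Gamma(y)+2k^-(L-y)+O(\eta h).$$
For $L<y<2L$, the first term vanishes. The second, with its minus sign, is at most
$$2\Gamma(2L-y)+2k^-(y-L)+O(\eta h).$$

In the last term of (8.5), every convolution containing $z_+$ or $z_-$ is $O(\eta h)$. The mixed terms $-\rho_+^0*\rho_-^L$ and $-\rho_+^L*\rho_-^0$ are nonpositive. Hence
$$
(\rho_+*\rho_-)(y)\le(\Gamma*\Gamma)(y)+(\Gamma*\Gamma)(2L-y)+O(\eta h).
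$$
Adding these bounds, and using (8.3) and the evenness of $k^-$, gives (4.5). $\square$
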